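\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ewunion}{\mathbin{\widetilde{\cup}}}

\begin{document}

\title[Word equations: order types, disjunctions, and independent systems]{Word equations: order types, disjunctions, and exponentially large independent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To every assignment of words to $n$ unknowns, associate the set of constant-free word equations that it satisfies. By Ehrenfeucht's compactness theorem these sets form a set system with finite elasticity. Its order type, in the sense of Akama, bounds the size of independent systems of word equations. We prove that for every $n\ge2$ there is an independent system of $2^{n-2}$ equations in $n$ unknowns, even if the unknowns range over nonempty words only. The best earlier lower bounds known to us, due to Karhum\"aki and Plandowski (1996), are $\Omega(n^4)$ for free monoids and $\Omega(n^3)$ for free semigroups. The proof converts a closed rewriting derivation into an equation that expresses a disjunction, on two suitably related sets of assignments, without auxiliary unknowns. When each unknown is restricted to at most two lengths, we show that the largest order type is $2^{n+O(\log n)}$. We also obtain finite languages whose test sets must be exponentially large in the size of the alphabet, and HD0L sequences whose first difference occurs superpolynomially late in that size. Whether the unrestricted order type is finite for $n\ge4$ is not decided here.
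\end{abstract}

\maketitle

\section{Introduction}

Finite elasticity is a chain condition on a set system $\cL$, that is, on a family of sets. It was introduced as a sufficient condition for learning an indexed family of languages from positive data~\cite{Wright,MSW}. Akama~\cite{Akama} attached to each finitely elastic $\cL$ an ordinal $\dim\cL$, its \emph{order type}, and studied how much this ordinal grows when set systems are combined.

This paper is about the order type of one particular set system. A \emph{word equation} $U\doteq V$ is a pair of words over a set of $n$ unknowns; it contains no constants. The \emph{kernel} of an assignment of words to the unknowns is the set of equations that the assignment satisfies. Let $\cK_n$ be the family of all kernels. Two facts make this family interesting.
\begin{itemize}
\item $\cK_n$ has finite elasticity. This is Ehrenfeucht's compactness conjecture, proved by Albert and Lawrence~\cite{AL85} and by Guba~\cite{Guba}.
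\item $\dim\cK_n$ is at least the size of every \emph{independent} system in $n$ unknowns, that is, of every system equivalent to none of its proper subsystems. The problem of bounding that size goes back to Culik and Karhum\"aki~\cite{CK}; see also \cite{HKP,KS}. For $n=3$ the size is at most $18$, by Nowotka and Saarela~\cite{NS}. For $n\ge4$ we know of no finite bound, and the largest earlier examples known to us have size $\Theta(n^4)$~\cite{KP}.
\end{itemize}

A source of large order types is the elementwise union
\[
\cL_1\ewunion\cdots\ewunion\cL_k:=\{L_1\cup\cdots\cup L_k\;;\;L_c\in\cL_c\},
\]
which is the basic example of what Akama calls discoloration. For instance, let $\cL_c$ consist of the two halves into which the $c$-th coordinate divides $\{0,1\}^k$. Each $\cL_c$ has order type $1$. Their elementwise union consists of the complements of the points of $\{0,1\}^k$, and has order type $2^k$. To reproduce this growth inside $\cK_n$ we need single equations that express $k$-fold disjunctions, with $k$ proportional to $n$. We are thus led to the following questions.

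\begin{question}\label{q:size}
Is the size of independent systems in $n$ unknowns bounded by a polynomial in $n$?
\end{question}
\begin{question}\label{q:or}
When can a disjunction be expressed by one word equation with no auxiliary unknowns?
\end{question}
\begin{question}\label{q:two}
What is the order type if every unknown is allowed only two lengths?
\end{question}
\begin{question}\label{q:embed}
Which finite set systems can be found inside $\cK_n$?
\end{question}

The answer to Question~\ref{q:size} is no. Our main result, Theorem~\ref{thm:main}, is that \emph{for every $n\ge2$ there is an independent system of $2^{n-2}$ word equations in $n$ unknowns}. The system remains independent when the unknowns range over nonempty words only. In that setting the earlier lower bound was $\Omega(n^3)$~\cite{KP}.

The difficulty lies in Question~\ref{q:or}. Disjunctions are known to be expressible with auxiliary unknowns, once constants are available~\cite{KMP}. But the values of the auxiliary unknowns depend on the equation, whereas a witness of independence must satisfy all equations but one simultaneously. In free groups commutators avoid this problem, and independent systems in a fixed number of unknowns can be arbitrarily large~\cite{AL86,HKP}. For free monoids, the system of Karhum\"aki and Plandowski can be read as a four-fold disjunction. It rests on the identity $(ababa)^r=(ab)^ra^r(ba)^r$, which holds for $r\le2$ and fails for $r=3$. Saarela~\cite{S19} proved that an identity $w_0^r=w_1^r\cdots w_m^r$ with three positive exponents $r$ forces the words $w_i$ to commute, so this device does not extend directly.

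We use a different device. Suppose that the assignments fall into two classes, and that the equations valid on the first class, together with those valid on the second, present a group. Take a rewriting derivation that starts and ends at the empty word, and write it out on both sides of an equation. One class aligns the two copies step by step. The other aligns them with a lag of one step. A step that is not justified by the rewriting rules can then be inspected by the first class alone. This gives a disjunction (Theorem~\ref{thm:or}), and the construction can be iterated any number of times. Matching two copies of a derivation with a lag is the familiar idea behind the undecidability of Post's correspondence problem~\cite{Post}. The point here is that the lag is present for some assignments and absent for the others.

For Question~\ref{q:two}, the largest possible order type is $2^{n+O(\log n)}$ (Corollary~\ref{cor:two}). The lower bound uses only the values $\eps$, $0$, $1$ and $010$. For Question~\ref{q:embed}, every set system with at most $2^{n-2}$ members is an inverse image of a subfamily of $\cK_n$ (Corollary~\ref{cor:embed}).

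The paper is arranged as follows. Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:or} constructs disjunctions. Section~\ref{sec:two} applies them to assignments with two lengths, which already gives an exponential lower bound for free monoids. Section~\ref{sec:double} proves the main theorem. Section~\ref{sec:apps} derives consequences for finite set systems, test sets and HD0L sequences.

\section{Preliminaries}\label{sec:prelim}

We write $\#A$ for the cardinality of a set $A$, $\eps$ for the empty word, and $|w|$ for the length of a word $w$.

\subsection{Order types of set systems}

We recall the notions of \cite{Akama}. A \emph{production sequence} of length $m$ of a set system $\cL$ is a sequence
\[
\bigl\langle (t_0,L_1),(t_1,L_2),\ldots,(t_{m-1},L_m)\bigr\rangle
\]
in which every $L_j$ belongs to $\cL$ and
\[
t_i\in L_j\quad(0\le i<j\le m),\qquad t_j\notin L_j\quad(1\le j<m).
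\]
The production sequences form a tree. If this tree is well-founded, $\cL$ has \emph{finite elasticity}, and the rank of its root is the \emph{order type} $\dim\cL$. For a natural number $m$, we have $\dim\cL\ge m$ exactly when there is a production sequence of length $m$. Passing to a subfamily cannot increase the order type.

\subsection{Word equations}

Let $X$ be a finite set of \emph{unknowns}. An \emph{equation} over $X$ is a pair of words $U,V\in X^*$, written $U\doteq V$. An \emph{assignment} is a monoid morphism $h:X^*\to\{0,1\}^*$. Two letters suffice, since every finitely generated free monoid embeds in $\{0,1\}^*$. The assignment $h$ \emph{satisfies} $U\doteq V$ if $h(U)=h(V)$, and $\ker h$ is the set of equations it satisfies. It is \emph{nonerasing} if $h(x)\ne\eps$ for all $x\in X$.

For a set $H$ of assignments put
\[
\cK(H):=\{\ker h\;;\;h\in H\}.
\]
When $\#X=n$, we write $\cK_n$ for the family of kernels of all assignments, and $\cK_n^+$ for the family of kernels of the nonerasing ones.

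A system of equations is \emph{independent} if for each of its equations some assignment violates that equation and satisfies all the others. If these assignments can be chosen nonerasing, the system is \emph{independent over the free semigroup}.

\begin{proposition}[Albert--Lawrence~\cite{AL85}, Guba~\cite{Guba}]
Every system of equations in finitely many unknowns has a finite subsystem that is satisfied by exactly the same assignments.
\end{proposition}

The equations $t_0,t_1,\ldots$ along an infinite branch of the tree of production sequences would contradict this proposition. So $\dim\cK_n$ is defined. Our lower bounds will be obtained from sets of assignments of the following kind.

\begin{definition}
Let $H$ be a set of assignments. An equation $U\doteq V$ is \emph{$H$-balanced} if $|h(U)|=|h(V)|$ for all $h\in H$. We call $H$ \emph{separated} if for every $h\in H$ there is an $H$-balanced equation $e_h$ that is violated by $h$ and satisfied by every other member of $H$.
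\end{definition}

\begin{lemma}\label{lem:sep}
Let $H$ be a finite, nonempty, separated set of assignments.
\begin{enumerate}
\item The equations $e_h$ $(h\in H)$ form an independent system of size $\#H$. If the members of $H$ are nonerasing, the system is independent over the free semigroup.
\item For every $G\subseteq H$ there is an equation whose solutions in $H$ are exactly the members of $G$.
\item $\dim\cK(H)=\#H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) is immediate from the definition.

(2) Concatenate the left sides of the equations $e_h$ with $h\in H\setminus G$, and concatenate their right sides in the same order. Since the equations are $H$-balanced, a member of $H$ satisfies the resulting equation if and only if it satisfies each of them.

(3) Enumerate $H$ as $h_1,\ldots,h_N$. Let $t_0$ be $\eps\doteq\eps$, and put $t_j:=e_{h_j}$ and $L_j:=\ker h_j$. This gives a production sequence of length $N$. No production sequence is longer, because $t_i\in L_j\setminus L_i$ for $1\le i<j$, so that its sets $L_j$ are distinct.
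\end{proof}

\section{Disjunctions without auxiliary unknowns}\label{sec:or}

In this section $H_0$ and $H_1$ are two sets of assignments on the same set $X$. For $i=0,1$ define
\[
u\equiv_i v\ :\iff\ h(u)=h(v)\ \text{ for all } h\in H_i.
\]
Both relations are congruences on $X^*$.

\begin{lemma}[Closed derivations]\label{lem:loop}
Let $R_1,S_1,\ldots,R_l,S_l\in X^*$ and $1\le m\le l$. Assume
\begin{align}
&\eps\equiv_1R_1,\qquad S_r\equiv_1R_{r+1}\quad(1\le r<l),\qquad S_l\equiv_1\eps, \label{eq:lag}\\
&R_r\equiv_0S_r\quad(r\ne m). \label{eq:nolag}
\end{align}
Put $U:=R_1\cdots R_l$ and $V:=S_1\cdots S_l$. Then:
\begin{enumerate}
\item Every $h\in H_1$ satisfies $U\doteq V$.
\item An assignment $h\in H_0$ satisfies $U\doteq V$ if and only if it satisfies $R_m\doteq S_m$. Moreover $|h(U)|-|h(V)|=|h(R_m)|-|h(S_m)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:lag} we have $U\equiv_1S_1\cdots S_{l-1}\equiv_1V$. For $h\in H_0$, condition \eqref{eq:nolag} gives words $p,q$ with $h(U)=p\,h(R_m)\,q$ and $h(V)=p\,h(S_m)\,q$. Cancelling $p$ and $q$ proves (2).
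\end{proof}

\begin{example}\rm
Let $X=\{a,b,y\}$. Let $H_0$ consist of the assignments satisfying $y\doteq ab$, and $H_1$ of those satisfying $y\doteq\eps$. In the sequence
\[
\eps,\quad ab,\quad aabb,\quad abab,\quad ab,\quad\eps
\]
every step except the third inserts or deletes a factor $ab$. The corresponding equation is
\[
y\cdot ayb\cdot aabb\cdot abab\cdot ab\ \doteq\ ab\cdot aabb\cdot abab\cdot aby\cdot y.
\]
If $y$ is replaced by $ab$, the two sides agree factor by factor, except for the third factors $aabb$ and $abab$. If $y$ is erased, the factors shift by one place and the two sides become the same word.
\end{example}

To test a prescribed equation in the unjustified step, we must be able to reach it from the empty word and to return. The next notion gives a sufficient condition for this.

\begin{definition}
Let $\sim$ be the transitive closure of the union of $\equiv_0$ and $\equiv_1$. It is a congruence on $X^*$. We call $X^*/{\sim}$ the \emph{joint monoid} of $H_0$ and $H_1$.
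\end{definition}

\begin{theorem}[Disjunction]\label{thm:or}
Assume that the joint monoid of $H_0$ and $H_1$ is a group. For every $H_0$-balanced equation $P\doteq Q$ over $X$ there is an $(H_0\cup H_1)$-balanced equation $U\doteq V$ over $X$ such that
\begin{enumerate}
\item every $h\in H_1$ satisfies $U\doteq V$; and
\item an assignment $h\in H_0$ satisfies $U\doteq V$ if and only if it satisfies $P\doteq Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose words $\bar P,\bar Q\in X^*$ that represent the inverses of $P,Q$ in the joint monoid, and put
\begin{equation}
A:=P\,\bar Q\,Q\,\bar P,\qquad B:=Q\,\bar Q\,P\,\bar P. \label{eq:AB}
\end{equation}
Then $A\sim\eps\sim B$. Every assignment $h$ satisfies $|h(A)|=|h(B)|$. Furthermore,
\begin{equation}
\text{if }|h(P)|=|h(Q)|,\text{ then }\bigl(h(A)=h(B)\iff h(P)=h(Q)\bigr). \label{eq:test}
\end{equation}
Indeed, the implication from right to left is clear, and the converse follows by comparing the prefixes of length $|h(P)|$.

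Since $\eps\sim A$, a finite sequence of $\equiv_0$-steps and $\equiv_1$-steps leads from $\eps$ to $A$. Both relations are reflexive, so by repeating words we can make the steps alternate, beginning and ending with $\equiv_1$. The same applies to $B\sim\eps$. We obtain
\begin{align*}
&\eps\equiv_1R_1\equiv_0S_1\equiv_1R_2\equiv_0\cdots\equiv_1R_m=A,\\
&B=S_m\equiv_1R_{m+1}\equiv_0S_{m+1}\equiv_1\cdots\equiv_0S_l\equiv_1\eps.
\end{align*}
These words satisfy \eqref{eq:lag} and \eqref{eq:nolag}. Let $U\doteq V$ be the equation of Lemma~\ref{lem:loop}. Assertions (1) and (2) follow from that lemma and \eqref{eq:test}. The equation is $H_1$-balanced by (1), and it is $H_0$-balanced because $|h(A)|=|h(B)|$.
\end{proof}

A single relation can make every generator of a monoid invertible. We use the words of Zimin~\cite{Zimin}: for elements $w_1,\ldots,w_k$ of a monoid, let
\[
Z_0:=1,\qquad Z_i:=Z_{i-1}\,w_i\,Z_{i-1}\quad(1\le i\le k),
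\]
and call $Z_k$ the \emph{Zimin product} of $w_1,\ldots,w_k$.

\begin{lemma}\label{lem:zimin}
If the Zimin product of $w_1,\ldots,w_k$ is invertible, then every $w_i$ is invertible.
\end{lemma}

\begin{proof}
Suppose that $Z_i=Z_{i-1}w_iZ_{i-1}$ is invertible. Then $Z_{i-1}$ has both a right inverse and a left inverse, so it is invertible. Hence so is $w_i=Z_{i-1}^{-1}Z_iZ_{i-1}^{-1}$. Apply this for $i=k,k-1,\ldots,1$.
\end{proof}

\section{The order type of assignments with two lengths}\label{sec:two}

Let $X=\{a,b,x_1,\ldots,x_m\}$. For $S\subseteq\{1,\ldots,m\}$ define an assignment $h_S$ by
\begin{equation}
h_S(a):=0,\qquad h_S(b):=1,\qquad
h_S(x_c):=\begin{cases}010&(c\in S),\\ \eps&(c\notin S).\end{cases}\label{eq:hS}
\end{equation}

\begin{theorem}\label{thm:slice}
For $0\le k\le m$, the set $H:=\{h_S\;;\;\#S=k\}$ is separated.
\end{theorem}

\begin{proof}
Fix $c\in\{1,\ldots,m\}$, and divide $H$ into
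\[
H_0:=\{h_S\in H\;;\;c\in S\}\quad\text{and}\quad H_1:=\{h_S\in H\;;\;c\notin S\}.
\]
We first show that their joint monoid is a group. We have $aba\equiv_0x_c\equiv_1\eps$, and $aba$ is the Zimin product of $a,b$. By Lemma~\ref{lem:zimin}, $a$ and $b$ are invertible. For $1\le d\le m$, let $w_d$ be the product of all $x_{d'}$ with $d'\ne d$. Every member of $H$ maps each of the words $x_dw_d$, $w_dx_d$ and $(aba)^k$ to $(010)^k$. Therefore $x_dw_d\sim w_dx_d\sim(aba)^k\sim\eps$, and $x_d$ is invertible too.

By Theorem~\ref{thm:or}, for every $c$ and every $H$-balanced equation $e$ there is an $H$-balanced equation $e'$ such that, for all $h_S\in H$,
\begin{equation}
h_S\text{ satisfies }e'\iff c\notin S\ \text{ or }\ h_S\text{ satisfies }e. \label{eq:step}
\end{equation}

Now fix $T$ with $\#T=k$. The equation $ab\doteq ba$ is $H$-balanced and is satisfied by no member of $H$. Starting from it, apply \eqref{eq:step} once for each $c\in T$. The result is an $H$-balanced equation that $h_S\in H$ satisfies exactly when $T\not\subseteq S$. Since $\#S=\#T$, this means $S\ne T$.
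\end{proof}

For the upper bound, call $(|h(x)|)_{x\in X}$ the \emph{length vector} of $h$. Word equations become linear once the length vector is fixed. The next lemma is a form of this known observation, which is developed in \cite{S15}. We include its proof for completeness.

\begin{lemma}\label{lem:linear}
Let $H$ be a set of assignments on $n$ unknowns with at most $N$ different length vectors. Then $\dim\cK(H)\le(n+1)N$.
\end{lemma}

\begin{proof}
Let $\val(w)$ be the integer with binary digits $w$, where $\val(\eps)=0$. Two binary words of the same length are equal if and only if their values are equal, and
\[
\val(uv)=2^{|v|}\val(u)+\val(v).
\]
Put $v(h):=(\val(h(x)))_{x\in X}\in\mathbb{Q}^n$. For a fixed equation $U\doteq V$ and a fixed length vector, $\val(h(U))-\val(h(V))$ is therefore a linear form in $v(h)$.

Take a production sequence $\langle(t_0,\ker h_1),\ldots,(t_{m-1},\ker h_m)\rangle$ with $h_j\in H$. Suppose that $h_{j_1},\ldots,h_{j_r}$ have the same length vector, where $j_1<\cdots<j_r$. For $i<r$, let $f_i$ be the linear form of $t_{j_i}$ for this length vector. As $h_{j_r}$ satisfies $t_{j_i}$, the two sides of $t_{j_i}$ have equal lengths under all of these $r$ assignments. Hence
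\[
f_i(v(h_{j_i}))\ne0,\qquad f_i(v(h_{j_{i'}}))=0\quad(i<i'\le r).
\]
It follows that $f_1,\ldots,f_{r-1}$ are linearly independent, so $r\le n+1$. Summing over the length vectors gives $m\le(n+1)N$.
\end{proof}

\begin{corollary}\label{cor:two}
For $n\ge2$, let $D(n)$ be the largest value of $\dim\cK(H)$ over the sets $H$ of assignments on $n$ unknowns such that $\#\{|h(x)|\;;\;h\in H\}\le2$ for each unknown $x$. Then
\[
\binom{n-2}{\lfloor(n-2)/2\rfloor}\ \le\ D(n)\ \le\ (n+1)2^n.
\]
In particular $D(n)=2^{n+O(\log n)}$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:linear} with $N=2^n$. For the lower bound use Theorem~\ref{thm:slice} with $m=n-2$ and $k=\lfloor m/2\rfloor$, together with Lemma~\ref{lem:sep}(3). The binomial coefficient is at least $2^{n-2}/(n-1)$.
\end{proof}

\section{The order type of nonerasing assignments}\label{sec:double}

Theorem~\ref{thm:or} does not apply to two nonempty sets of nonerasing assignments, because then no nonempty word is equivalent to $\eps$. We get around this by arranging that the unknown to be erased is always followed by the same unknown $a$, and then merging the two.

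Let $X$ be a finite set of unknowns, $a\in X$ and $y\notin X$. Given a word $Z\in X^*$, every assignment $g$ on $X$ has two extensions $g^{(0)},g^{(1)}$ to $X\cup\{y\}$, defined by
\begin{equation}
g^{(0)}(y):=g(a),\qquad g^{(1)}(y):=g(Za).\label{eq:ext}
\end{equation}
If $g$ is nonerasing and $Z\ne\eps$, they are nonerasing and distinct.

\begin{theorem}[One more unknown]\label{thm:double}
For every finite nonempty set $E$ of equations over $X$ there is a nonempty word $Z\in X^*$ with the following property. For each equation $P\doteq Q$ in $E$ and each $t\in\{0,1\}$, there is an equation $e$ over $X\cup\{y\}$ such that, for every assignment $g$ on $X$ with $|g(P)|=|g(Q)|$,
\begin{enumerate}
\item $g^{(1-t)}$ satisfies $e$;
\item $g^{(t)}$ satisfies $e$ if and only if $g$ satisfies $P\doteq Q$; and
\item the two sides of $e$ have equal lengths under $g^{(t)}$.
\end{enumerate}
\end{theorem}

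\begin{proof}
Multiplying both sides of each equation on the left by $a$ changes neither its solutions nor its difference of lengths. So we may assume that all sides of the equations in $E$ begin with $a$. Let $w_1,\ldots,w_k$ be these sides, let $M$ be the submonoid of $X^*$ that they generate, and let $Z\in M$ be their Zimin product. Then $Z\ne\eps$, and
\begin{equation}
\text{every nonempty word of $M$ begins with $a$.}\label{eq:begins}
\end{equation}

Call $W,W'\in M$ \emph{adjacent} if $\{W,W'\}=\{uv,uZv\}$ for some $u,v\in M$. Being connected by a path of adjacent words is a congruence on $M$, and it identifies $Z$ with $\eps$. By Lemma~\ref{lem:zimin}, the quotient of $M$ by this congruence is a group.

\medskip
\emph{The derivation.} Fix $P\doteq Q$ in $E$ and $t\in\{0,1\}$. Choose $\bar P,\bar Q\in M$ representing the inverses of $P,Q$ in this group, and define $A,B\in M$ by \eqref{eq:AB}. Both words are nonempty, and both are connected to $\eps$. A shortest path from $\eps$ to $A$, followed by a shortest path from $B$ to $\eps$, is a sequence
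\[
\eps=W_0,\ W_1,\ \ldots,\ W_{m-1}=A,\quad B=W_m,\ \ldots,\ W_l=\eps
\]
in $M$. Here $W_{r-1}$ and $W_r$ are adjacent for $r\ne m$, and $W_r\ne\eps$ for $0<r<l$.

Let $z$ be a new symbol. Let $\sigma_0,\sigma_1:(X\cup\{z\})^*\to X^*$ be the morphisms that fix $X$ and satisfy $\sigma_0(z)=\eps$ and $\sigma_1(z)=Z$. For $r\ne m$, adjacency gives a word $T_r=u_rzv_r$, with $u_r,v_r\in M$, such that
\[
\{\sigma_0(T_r),\sigma_1(T_r)\}=\{W_{r-1},W_r\}.
\]
Put $(R_m,S_m):=(A,B)$, and for $r\ne m$ put
\[
(R_r,S_r):=\begin{cases}
(T_r,\ W_r)&\text{if }\sigma_{1-t}(T_r)=W_{r-1},\\
(W_{r-1},\ T_r)&\text{if }\sigma_{1-t}(T_r)=W_r.
\end{cases}
\]
In the first case $\sigma_t(T_r)=W_r$, and in the second $\sigma_t(T_r)=W_{r-1}$. Consequently
\begin{align}
&\sigma_{1-t}(R_r)=W_{r-1},\qquad\sigma_{1-t}(S_r)=W_r&&(1\le r\le l),\label{eq:shift}\\
&\sigma_t(R_r)=\sigma_t(S_r)&&(r\ne m).\label{eq:same}
\end{align}

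\medskip
\emph{The equation.} We interleave these words with the words $W_r$:
\begin{align*}
U&:=R_1\,W_1\,R_2\,W_2\cdots R_{l-1}\,W_{l-1}\,R_l\,a,\\
V&:=S_1\,W_1\,S_2\,W_2\cdots S_{l-1}\,W_{l-1}\,S_l\,a.
\end{align*}
By \eqref{eq:shift} and $W_0=W_l=\eps$,
\begin{equation}
\sigma_{1-t}(U)=W_1^2\,W_2^2\cdots W_{l-1}^2\,a=\sigma_{1-t}(V).\label{eq:trivial}
\end{equation}
By \eqref{eq:same}, there are $C,D\in X^*$ with
\begin{equation}
\sigma_t(U)=CAD,\qquad\sigma_t(V)=CBD.\label{eq:CAD}
\end{equation}

An occurrence of $z$ in $U$ or $V$ is followed by $v_rW_r$ for some $r<l$, or by $v_la$. By \eqref{eq:begins}, the next symbol is $a$ in either case. Replace every factor $za$ of $U$ and $V$ by $y$, and call the resulting words $U'$ and $V'$. We take $e$ to be $U'\doteq V'$. By \eqref{eq:ext},
\[
g^{(s)}(U')=g(\sigma_s(U)),\qquad g^{(s)}(V')=g(\sigma_s(V))\qquad(s=0,1).
\]
Now (1) follows from \eqref{eq:trivial}. By \eqref{eq:CAD}, $g^{(t)}$ satisfies $e$ if and only if $g(A)=g(B)$. As in \eqref{eq:test}, this is equivalent to $g(P)=g(Q)$, which proves (2). Finally (3) follows from \eqref{eq:CAD} and $|g(A)|=|g(B)|$.
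\end{proof}

It is essential that $Z$ depends only on $E$, and not on the chosen equation or on $t$. Thus the same two extensions serve all the new equations at once.

\begin{theorem}[Main theorem]\label{thm:main}
For every $n\ge2$ there is a separated set of $2^{n-2}$ nonerasing assignments on $n$ unknowns. Consequently there is a system of $2^{n-2}$ word equations in $n$ unknowns that is independent over the free semigroup, and
\[
\dim\cK_n\ \ge\ \dim\cK_n^+\ \ge\ 2^{n-2}.
\]
\end{theorem}

\begin{proof}
We use induction on $n$. For $n=2$, take the single assignment $a\mapsto0$, $b\mapsto1$ and the equation $ab\doteq ba$.

Let $H$ be a separated set of $2^{n-2}$ nonerasing assignments on a set $X$ of $n$ unknowns, with equations $e_h$ $(h\in H)$. Apply Theorem~\ref{thm:double} to $E:=\{e_h\;;\;h\in H\}$, and put
\[
H':=\{g^{(s)}\;;\;g\in H,\ s\in\{0,1\}\}.
\]
This is a set of $2^{n-1}$ nonerasing assignments on $n+1$ unknowns.

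Given $h\in H$ and $t\in\{0,1\}$, let $e$ be the equation that Theorem~\ref{thm:double} provides for $e_h$ and $t$. As $e_h$ is $H$-balanced, the three assertions of that theorem hold for every $g\in H$. Hence $e$ is $H'$-balanced, every $g^{(1-t)}$ satisfies it, and $g^{(t)}$ satisfies it exactly when $g\ne h$. So $h^{(t)}$ is the only member of $H'$ that violates $e$. Thus $H'$ is separated.

The remaining assertions follow from Lemma~\ref{lem:sep}.
\end{proof}

\section{Embedding of finite set systems, test sets, and HD0L sequences}\label{sec:apps}

We first answer Question~\ref{q:embed} for set systems with few members. The operation needed is the inverse image under a function, which is the simplest of the deformations studied in \cite{Akama}.

\begin{corollary}\label{cor:embed}
Let $n\ge2$, and let $\cL$ be a family of at most $2^{n-2}$ subsets of a set $T$. There are a subfamily $\cK'\subseteq\cK_n^+$ and a function $f$ from $T$ to the set of equations in $n$ unknowns such that
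\[
\cL=\{f^{-1}[K]\;;\;K\in\cK'\}.
\]
\end{corollary}

\begin{proof}
Let $H$ be the separated set of Theorem~\ref{thm:main}, and choose an injection $L\mapsto h_L$ from $\cL$ to $H$. For $t\in T$, Lemma~\ref{lem:sep}(2) gives an equation $f(t)$ whose solutions in $H$ are exactly the $h_L$ with $t\in L$. Then $f^{-1}[\ker h_L]=L$ for every $L\in\cL$.
\end{proof}

A subset $F$ of a language $L$ is a \emph{test set} for $L$ if any two morphisms into a free monoid that agree on $F$ also agree on $L$. Here morphisms may erase letters. In its original form, Ehrenfeucht's conjecture says that every language over a finite alphabet has a finite test set~\cite{CK}.

\begin{corollary}
For every $n\ge2$ there is a language of $2^{n-2}$ words over an alphabet of $2n$ letters whose only test set is the language itself.
\end{corollary}

\begin{proof}
Let $H$ be the separated set of Theorem~\ref{thm:main}, on a set $X$ of $n$ unknowns, and write $e_h$ as $U_h\doteq V_h$. Let $\hat X$ be a disjoint copy of $X$, and let $\hat V_h$ be the copy of $V_h$ over $\hat X$. Put $w_h:=U_h\hat V_h$.

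For $g\in H$ consider two morphisms on $(X\cup\hat X)^*$. The first acts as $g$ on $X$ and erases $\hat X$. The second erases $X$ and acts as $g$ on the copy $\hat X$. They agree on $w_h$ exactly when $h\ne g$. Hence the words $w_h$ are distinct, and every test set for $\{w_h\;;\;h\in H\}$ contains $w_g$.
\end{proof}

An \emph{HD0L sequence} with underlying alphabet $X$ is a sequence of words $h(\theta^t(w))$ $(t=0,1,2,\ldots)$, where $w\in X^*$, $\theta$ is an endomorphism of $X^*$, and $h$ is a morphism from $X^*$ into a free monoid. The lengths of these words satisfy a linear recurrence of order $\#X$. So two such sequences have the same lengths throughout if their first $2\cdot\#X$ terms do. For equality of the words themselves, no number of terms polynomial in $\#X$ suffices.

Let $\lambda(m)$ be the largest order of a permutation of $m$ points. By Landau's theorem~\cite{Landau}, $\ln\lambda(m)=(1+o(1))\sqrt{m\ln m}$.

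\begin{corollary}
For every $m\ge1$ there are two HD0L sequences, with a common underlying alphabet of $m+2$ letters, that agree for $0\le t<\lambda(m)-1$ and differ at $t=\lambda(m)-1$.
\end{corollary}

\begin{proof}
Let $\pi$ be a permutation of $\{1,\ldots,m\}$ of order $\lambda(m)$, and let $S$ contain exactly one point of each cycle of $\pi$. Then $\pi^t(S)=S$ holds only if $\pi^t$ is the identity. So the sets $S_t:=\pi^{-t}(S)$ with $0\le t<\lambda(m)$ are distinct, and they have the same size.

On $X=\{a,b,x_1,\ldots,x_m\}$, let $\theta$ fix $a$ and $b$ and send $x_c$ to $x_{\pi(c)}$. In the notation of \eqref{eq:hS} we have $h_S\circ\theta^t=h_{S_t}$. By Theorem~\ref{thm:slice}, there is an equation $U\doteq V$ that $h_{S_t}$ satisfies for $t<\lambda(m)-1$ and violates for $t=\lambda(m)-1$. The sequences $h_S(\theta^t(U))$ and $h_S(\theta^t(V))$ are as required.
\end{proof}

We have not determined whether $\dim\cK_n$ is finite for $n\ge4$. By Theorem~\ref{thm:main}, any finite bound must be at least exponential in $n$. By Lemma~\ref{lem:linear}, a lower bound growing faster than every exponential would require assignments in which the number of lengths taken by some unknown grows without bound.

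\end{document}
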